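# The Price of Balanced Noise in Projected Distributed Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized state sharing (RSS), due to Gade and Vaidya, perturbs projected distributed gradient descent with noise that sums to zero over the network. Their error bound grows as $\Delta^2$, where $\Delta$ bounds the noise per unit step size. We determine the true cost of this noise. Consider convex objectives with gradient bound $L\le\Delta$, and feasible sets in dimension at least 3 that have diameter at most $R$ and contain a ball of radius $R/\kappa$, $\kappa\ge12$. On every fixed non-degenerate network, the least worst-case error that any step sizes achieve in $T$ iterations is
$$R\,\min\Big\{L,\ \frac{\Delta}{\sqrt T},\ \sqrt{\frac{\kappa L\Delta}{T}}\Big\},$$
up to constants that depend on the network. With step size $1/\sqrt k$, the correct replacement for $\Delta^2$ is $\Delta\min\{\Delta,\kappa L\}$. We also show that the noise need not shrink with the step size. For the usual diminishing steps $\alpha_k$, non-increasing noise amplitudes $h_k$ with $\sum_k\alpha_kh_k<\infty$ preserve exact convergence. An example on four agents shows that this condition is nearly necessary if it is to cover all dimensions.

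## I. Introduction

In distributed optimization, networked agents minimize the average of their local objective functions by exchanging state estimates. These estimates carry information about local data. Gade and Vaidya [1] proposed to obscure them with *balanced* noise, which cancels in the network average. They gave two such algorithms, RSS-NB and RSS-LB, and proved two convergence results for noise of amplitude $\Delta\alpha_k$, where $\alpha_k$ is the step size. With square-summable steps, every execution converges to an optimum. With $\alpha_k=1/\sqrt k$, the error after $T$ iterations is $O((1+\Delta^2)\log T/\sqrt T)$.

The second bound is also what one would pay for stochastic gradient noise of size $\Delta$ that does not cancel. It is therefore natural to ask whether a better analysis, step size or noise distribution would recover the benefit of cancellation. The answer depends on the shape of the feasible set. Opposite perturbations can hit opposite walls of the set, and the two projections can then push in the same direction. Our contributions are as follows:

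- We determine the optimal worst-case error of RSS over all step sizes, up to network constants and under the conditions in the abstract (Corollary 3). The factor $\Delta^2$ in [1] cannot be improved uniformly over feasible sets. On each fixed set, however, the growth in $\Delta$ is at most linear. The lower bound uses one linear objective on a polytope in $\mathbb R^3$.

- We show that redesigning the noise does not help on thin sets (Theorem 4). On a suitable cone, all balanced noise of mean size at least $\sigma$ across the axis forces expected error $\sigma R/(4\sqrt T)$ from initial distance $R$. This holds for every network and all deterministic step sizes.

- We show that exact convergence tolerates far more noise than [1] allows (Theorem 5). For $\alpha_k=1/k$, the amplitude can be raised from $\Delta/k$ to $1/(\log k\,(\log\log k)^\nu)$ for any $\nu>1$. For each $\nu<1$, convergence fails on some finite-dimensional problem.

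**Related Work:** Projected distributed gradient descent was analyzed in [2], [3]. Olshevsky [4] gave an example with network-dependent error for step size $1/\sqrt k$, without noise. Last-iterate rates with stochastic subgradients appear in [5]. Bounded adversarial perturbations with no balance condition are studied in [6].

Noise that cancels across agents has become a common privacy tool [7]–[9]. These analyses concern smooth unconstrained problems. There the noise need not scale with the step size [7], and it enters only lower-order terms of the rate [9]. Our lower bounds show that projection can move it into the leading term. Yuan, Zaheer and Reddi [10] observed that an average of projected points leaves the boundary and that this slows federated optimization. That is the mechanism we quantify. We know of no earlier matching lower bound for RSS.

Our upper bounds use the standard disagreement estimate of [3], and a comparison point shrunk toward an interior ball, a device from bandit optimization [11]. Our lower bounds concern the RSS iteration. They do not cover methods that average dual variables [10], [12].

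## II. Notation and Problem Formulation

There are $n\ge2$ agents on a connected undirected graph. Agent $j$ holds $f_j$, and the goal is to minimize $f=\frac1n\sum_jf_j$ over $\mathcal X\subset\mathbb R^D$. (In [1], $f$ is the sum, which multiplies all errors by $n$.) The optimal value is $f^*$ and the set of optima is $\mathcal X^*$. Norms are Euclidean, and $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$.

Agent $j$ has state $x^j_k\in\mathcal X$ in iteration $k\ge1$. A bar denotes the average over agents, and
$$\hat x^j_T=\frac{\sum_{k\le T}\alpha_kx^j_k}{\sum_{k\le T}\alpha_k}.$$

**Problem 1.** Make the states of all agents converge to one point of $\mathcal X^*$.

**Assumption 1 (Objectives and Feasible Set).**

1. Each $f_j:\mathbb R^D\to\mathbb R$ is convex and differentiable, with $\|\nabla f_j\|\le L$.
2. $\mathcal X$ is convex and compact with diameter at most $R$. Within its affine hull, it contains a ball with some center $x^\circ$ and radius $R/\kappa$.

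Every compact convex set has a finite *aspect ratio* $\kappa$. We define $f_j$ outside $\mathcal X$ because RSS evaluates gradients there. Unlike [1], we do not assume Lipschitz gradients, although all our examples have them.

**Assumption 2 (Weights).** The matrices $B_k$ are doubly stochastic. Their entries are at least $\rho>0$ on the diagonal and on the edges, and are zero elsewhere.

Let $\beta_m$ be the supremum of $\sum_i|\Psi[j,i]-1/n|$ over all $j$ and all products $\Psi$ of $m$ consecutive weight matrices, with $\Psi=I$ for $m=0$. By [13, Corollary 1], quoted as Lemma 4 in [1], we have $\beta_m\le n(1-\rho/(4n^2))^{m-2}$. Hence
$$\tau=1+\sum_{m\ge0}\beta_m<\infty .$$

## III. Distributed Algorithms

We recall the two algorithms of [1], allowing the noise bound $\Delta_k$ to vary with $k$. Unless stated otherwise, $\Delta_k=\Delta$.

### A. RSS-NB Algorithm

Agent $i$ gives each neighbor $j$ a vector $\zeta^{i,j}_k$ of norm at most $\Delta_k/(2n)$. Agent $j$ forms $d^j_k=\sum_i(\zeta^{i,j}_k-\zeta^{j,i}_k)$ and broadcasts $x^j_k+\alpha_kd^j_k$. Its *fused noise* is $e^j_k=\sum_iB_k[j,i]d^i_k$. In [1] the first iteration has no noise. Remark 1 covers that convention.

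### B. RSS-LB Algorithm

Agent $i$ sends $x^i_k+\alpha_kd^{i,j}_k$ to neighbor $j$, where $\|d^{i,j}_k\|\le\Delta_k$, $d^{i,i}_k=0$ and $\sum_jB_k[j,i]d^{i,j}_k=0$. The fused noise is $e^j_k=\sum_iB_k[j,i]d^{i,j}_k$.

### C. The Common Iteration

Both algorithms perform
$$v^j_k=\sum_iB_k[j,i]x^i_k+\alpha_ke^j_k,\qquad x^j_{k+1}=\mathcal P_{\mathcal X}\big[v^j_k-\alpha_k\nabla f_j(v^j_k)\big],\tag{1}$$
with $\|e^j_k\|\le\Delta_k$ and $\sum_je^j_k=0$. Noise that the algorithm permits is called *admissible*. As in [1], upper bounds hold for all admissible noise.

Define $\omega=1$ for RSS-LB. For RSS-NB define
$$\omega^2=\sup_k\ \frac1{n^3}\sum_{\text{edges }\{i,l\}}\frac1{(B_k^TB_k)[i,l]}.$$
This is finite. It is at most 1 if diagonal weights are at least $1/2$ and edge weights are at least $1/(2n)$, since then $(B_k^TB_k)[i,l]\ge1/(2n)$ on edges.

**Definition 1.** A network with fixed weights $B_k=B$ is *non-degenerate* for RSS-LB if every agent has at least two neighbors other than itself. It is non-degenerate for RSS-NB if no row of $B$ equals $(1/n,\dots,1/n)$.

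A lower bound needs some such condition. The fused noise is identically zero for RSS-LB on two agents, and for RSS-NB when all weights equal $1/n$.

## IV. Main Results

Write
$$\Phi(L,\Delta)=R\min\Big\{L,\ \frac\Delta{\sqrt T},\ \sqrt{\frac{\kappa L\Delta}T}\Big\}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let the agents start at a common point, and put*
$$M=\min\big\{\omega^2\Delta^2+5\tau L(\Delta+L),\ \ (2\kappa+7)\,\tau L(\Delta+L)\big\}.$$
*With the constant step $\alpha=R/\sqrt{MT}$, both algorithms satisfy $f(\hat x^j_T)-f^*\le R\sqrt{M/T}$ for every $j$.*

For RSS-LB, the coefficient of $\Delta^2$ is thus 1 on every network. The proof in [1] gives a coefficient of order $n^3/\rho$.

**Theorem 2.** *Let $D\ge3$, $\kappa\ge12$, $\sigma\ge L$ and $T\ge1$. There are a problem satisfying Assumption 1, with identical linear objectives, and a common starting point with the following property. Suppose that every $e^j_k$ has norm at least $\sigma$ and vanishes in the first and last coordinates. Then, for all weights and all step sizes $\alpha_k\ge0$, every convex combination $x$ of the states $x^j_k$, $k\le T$, satisfies*
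$$f(x)-f^*\ge\Phi(L,\sigma)/300.$$

The step sizes here may be chosen with full knowledge of the problem and the noise.

**Optimal Trade-off:** In the next statement, "worst case" ranges over problems in $\mathbb R^D$ satisfying Assumption 1, common starting points, admissible noise and agents $j$.

**Corollary 3.** *Fix either algorithm and a network that is non-degenerate for it. Let $D\ge3$, $\kappa\ge12$ and $\Delta\ge L$. The following hold with constants that depend only on the network and its weights.*

*(a) The worst-case error of a convex combination of $x^j_1,\dots,x^j_T$, minimized over the step sizes and the combination, is $\Theta(\Phi(L,\Delta))$.*

*(b) For $\alpha_k=1/\sqrt k$, the worst-case value of*
$$\limsup_{T\to\infty}\frac{\sqrt T}{\log T}\big(f(\hat x^j_T)-f^*\big)$$
*is $\Theta(\Delta\min\{\Delta,\kappa L\})$.*

**Arbitrary Noise Distributions:** Theorem 2 restricts the direction of the noise. The term $\Delta/\sqrt T$ does not depend on such a choice.

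**Theorem 4.** *Consider (1) with any doubly stochastic weights, deterministic steps $\alpha_k\ge0$, and integrable random noise with $\sum_je^j_k=0$. The noise may otherwise have any dependence across agents and time. In each case below there are a closed convex cone $\mathcal X$, a common linear objective, and a common starting point at distance $R$ from the optimum such that the stated bound holds for all $k\le T$. This problem depends only on $R$, $T$, $D$ and the numbers $\sigma$ or $\sigma_k$.*

*(a) Let $D\ge2$, and let $\pi$ delete the first coordinate. If $\frac1n\sum_j\mathbb E\|\pi e^j_k\|\ge\sigma>0$ for all $k$, then*
$$\mathbb Ef(\bar x_k)-f^*\ge\frac{\sigma R}{4\sqrt T}.$$

*(b) Let $J=\lceil\log_4(8T)\rceil$ and $D>J$. If $\frac1n\sum_j\mathbb E|e^j_k[l]|\ge\sigma_k/\sqrt D>0$ for all $k$ and all coordinates $l$, then*
$$\mathbb Ef(\bar x_k)-f^*\ge\frac{R}{16\sqrt{J\Pi}},\qquad\text{where }\ \Pi=\sum_{t\le T}\sigma_t^{-2}.$$

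In both cases the bound is half the initial error. For bounded noise, the cone can be truncated far away without changing the first $T$ states, which makes it compact. The quantity $\Pi$ is, up to scaling, what composition of Gaussian mechanisms charges for a noise schedule. Part (b) limits the accuracy of every schedule in terms of it.

**Slowly Decaying Noise:** On a fixed feasible set, much more noise is tolerable. Let $h_k=\alpha_k\Delta_k$ be the noise amplitude.

**Theorem 5.** *Let $\alpha_k$ and $h_k$ be positive and non-increasing with limit zero, and let $\sum_k\alpha_k=\infty$. The following hold for both algorithms.*

*(a) Under Assumptions 1 and 2, $\operatorname{dist}(x^j_k,\mathcal X^*)\to0$ for all $j$. In particular, Problem 1 is solved if the optimum is unique.*

*(b) If in addition $\sum_k\alpha_k^2<\infty$ and $\sum_k\alpha_kh_k<\infty$, then Problem 1 is solved.*

*(c) Let $\sum_k\alpha_k^2<\infty$. For $m\ge1$ define*
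$$I_m=\{k:2^{-m}\le h_k<2^{1-m}\},\qquad S_m=\sum_{k\in I_m}\alpha_kh_k .$$
*Suppose that $\sum_mS_m^q=\infty$ for some $q>1$. Then there are a problem in dimension $\lceil2q/(q-1)\rceil+3$ with identical linear objectives, a network of four agents, and admissible noise for which Assumptions 1 and 2 hold and the states do not converge.*

So $(S_m)\in\ell^1$ is sufficient for convergence on all problems and networks, and $(S_m)\in\ell^q$ for every $q>1$ is necessary. As an example, let $t_k=\sum_{l\le k}\alpha_l$, and let $h_k=1/(t_k\log^\nu t_k)$ for large $k$. Then $S_m=\Theta(m^{-\nu})$. Part (b) applies when $\nu>1$, and part (c) applies when $\nu<1$.

## V. Performance Analysis

Let $a_k=\alpha_k(\Delta_k+L)$, which is non-increasing in all uses below. For $k\le0$ set $a_k=\max\{a_1,\max_j\|x^j_1-\bar x_1\|\}$. Define the non-increasing sequence
$$\delta_k=a_k+\sum_{m\ge0}\beta_m\,a_{k-1-m}.$$
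All lemmas are proved in the Appendix.

**Lemma 1 (Disagreement).** *Both $\|x^j_k-\bar x_k\|$ and $\|v^j_k-\bar x_k\|$ are at most $\delta_k$.*

Call a point *$\delta$-deep* if the ball of radius $\delta$ around it, within the affine hull of $\mathcal X$, lies in $\mathcal X$. For $x^*\in\mathcal X^*$ and $\delta\le R/\kappa$, convexity shows that
$$\tilde x(\delta)=x^*+\frac{\kappa\delta}R\,(x^\circ-x^*)\ \text{ is $\delta$-deep},\qquad f(\tilde x(\delta))\le f^*+\kappa L\delta.\tag{2}$$

**Lemma 2 (Iterates).** *Let $x^*\in\mathcal X^*$ and $U_k=\frac1n\sum_j\|x^j_k-x^*\|^2$. Then*
$$U_{k+1}\le U_k-2\alpha_k\big(f(\bar x_k)-f^*\big)+\alpha_k^2(\omega^2\Delta_k^2+L^2)+2\alpha_kL\delta_k.\tag{3}$$
*For every $\delta_k$-deep point $\tilde x$,*
$$\|\bar x_{k+1}-\tilde x\|^2\le\|\bar x_k-\tilde x\|^2-2\alpha_k\big(f(\bar x_k)-f(\tilde x)\big)+\alpha_k^2L^2+4\alpha_kL\delta_k.\tag{4}$$

Inequality (4) has no term quadratic in the noise. The reason is that the projections never move the network average away from a deep point.

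**Proof of Theorem 1:** Here $\delta_k=\delta=\tau\alpha(\Delta+L)$, and $f(x^j_k)\le f(\bar x_k)+L\delta$. Summing (3) and using convexity gives
$$f(\hat x^j_T)-f^*\le\frac{R^2}{2\alpha T}+\frac\alpha2(\omega^2\Delta^2+L^2)+2L\delta .$$
If $\delta\le R/\kappa$, summing (4) with $\tilde x=\tilde x(\delta)$ gives
$$f(\hat x^j_T)-f^*\le\frac{R^2}{2\alpha T}+\frac\alpha2L^2+(\kappa+3)L\delta .$$
If $\delta>R/\kappa$, this bound holds trivially, because its right side exceeds $LR$. Hence the error is at most $R^2/(2\alpha T)+\alpha M/2=R\sqrt{M/T}$. $\square$

When $a_k\to0$, we also have $\delta_k\to0$. For large $k$ we may then define $V_k=\|\bar x_k-\tilde x(\delta_k)\|^2$. The comparison point moves by at most $\kappa(\delta_k-\delta_{k+1})$ per step, so (2) and (4) give
$$V_{k+1}\le V_k-2\alpha_k\big(f(\bar x_k)-f^*\big)+\alpha_k^2L^2+(2\kappa+4)L\alpha_k\delta_k+2R\kappa(\delta_k-\delta_{k+1}).\tag{5}$$

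**Proof of Theorem 5(a):** Fix $\lambda\in(0,1)$ and let $Y=(1-\lambda)\mathcal X^*+\lambda x^\circ$. The points of $Y$ have value at most $f^*+\lambda LR$, and they are $\delta_k$-deep for large $k$. Put $r_k=\operatorname{dist}(\bar x_k,Y)$. For large $k$, applying (4) at the nearest point of $Y$ gives
$$r_{k+1}^2\le r_k^2-2\alpha_k\big(f(\bar x_k)-f^*-2\lambda LR\big).$$

Let $Z=\{x\in\mathcal X:f(x)\le f^*+3\lambda LR\}$. When $\bar x_k\notin Z$, the value $r_k^2$ falls by at least $2\alpha_k\lambda LR$. Since $\sum_k\alpha_k=\infty$, the set $Z$ is visited infinitely often. When $\bar x_k\in Z$, the value $r_k^2$ grows by at most $4\alpha_k\lambda LR$, which tends to zero. Thus $\limsup_k r_k\le\max_{x\in Z}\operatorname{dist}(x,Y)$, and
$$\limsup_k\operatorname{dist}(\bar x_k,\mathcal X^*)\le\max_{x\in Z}\operatorname{dist}(x,\mathcal X^*)+2\lambda R.$$
By compactness, the right side tends to zero with $\lambda$. Lemma 1 transfers the conclusion to each agent. $\square$

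**Proof of Theorem 5(b):** We have $\sum_k\alpha_ka_k<\infty$. Since the steps are non-increasing,
$$\sum_{k\ge1}\alpha_ka_{k-1-m}\le(m+1)\alpha_1a_0+\sum_{k\ge1}\alpha_ka_k .$$
The geometric decay of $\beta_m$ now gives $\sum_k\alpha_k\delta_k<\infty$. By (5), the increases of the non-negative sequence $V_k$ are summable, so $V_k$ converges.

Therefore $\|\bar x_k-x^*\|$ converges for every $x^*\in\mathcal X^*$. By part (a), we may take $x^*$ to be a limit point of $\bar x_k$, and then the limit is zero. Lemma 1 completes the proof. $\square$

## VI. Lower Bounds

### A. A Groove

The set used for Theorem 2 is a V-shaped groove with a slightly sloped floor. Only contact with the floor moves a state along the groove toward the optimum. Small steps make little progress. With large steps, the noise presses the state against the walls, which lift it off the floor.

**Proof of Theorem 2:** Write $x=(s,y,z)\in\mathbb R\times\mathbb R^{D-2}\times\mathbb R$. Set
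$$\ell=\frac R3,\qquad\theta=\max\Big\{\frac{12}\kappa,\frac L{2\sigma}\Big\},\qquad\chi=\frac{\theta L}{2\sigma},\qquad\eta=\frac14\min\Big\{1,\frac1{\sqrt{\chi T}}\Big\}.$$
Both $\theta$ and $\chi$ are at most 1. Define
$$\mathcal X=\{0\le s\le\ell,\ \ \eta s\le z\le\ell,\ \ \|y\|\le\theta z\},\qquad f_j(x)=\frac L4\Big(z-\frac{\eta s}2\Big).$$
The diameter is at most $\sqrt6\,\ell\le R$. The set contains the ball with center $(\ell/2,0,3\ell/4)$ and radius $\theta\ell/4\ge R/\kappa$. On $\mathcal X$ we have $f\ge L\eta s/8$, and $f^*=0$ is attained at the origin. All agents start at $(\ell,0,\ell)$.

Consider one update of one agent, with step $\alpha$. Let $(s_0,y_0,z_0)=\sum_iB_k[j,i]x^i_k\in\mathcal X$. The point $(s',y',z')$ to be projected satisfies
$$s'\ge s_0,\qquad\|y'-y_0\|\ge\alpha\sigma,\qquad z'\ge z_0-\alpha L/2.\tag{6}$$
Let $(s,y,z)$ be its projection. We claim that
$$s\ge(1-2\chi\eta^2)s_0.\tag{7}$$

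Assume $s<s_0$, since otherwise there is nothing to prove. The KKT conditions hold because the center of the ball is strictly feasible. Let $\mu\ge0$ be the multiplier of $\eta s\le z$, and let $\nu\ge0$ be that of $\|y\|\le\theta z$.

The constraint $s\le\ell$ is inactive, so $s\ge s'-\eta\mu$. Hence $\mu>0$, and $z=\eta s<\eta s_0\le z_0$. In particular, the constraint $z\le\ell$ is inactive too. The remaining KKT conditions give
$$z=z'+\mu+\theta\nu,\qquad\nu\ge\|y'-y\|\ge\alpha\sigma-\theta(z_0+z).$$
Since $\theta\ge L/(2\sigma)$ and $\nu\ge0$, we have $\theta\nu\ge\alpha L/2-\chi(z_0+z)$. The step size now cancels:
$$\mu\le z-z_0+\frac{\alpha L}2-\theta\nu\le z-z_0+\chi(z_0+z)\le2\chi z\le2\chi\eta s_0 .$$
The third inequality uses $z\le z_0$ and $\chi\le1$. As $s\ge s_0-\eta\mu$, claim (7) follows.

By induction, every state up to time $T$ has $s\ge(1-2\chi\eta^2T)\ell\ge7\ell/8$. The same holds for their convex combinations. Since $1/\chi=\min\{\kappa\sigma/(6L),\,4\sigma^2/L^2\}$, such a point has
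$$f(x)\ge\frac{7LR}{768}\min\Big\{1,\frac1{\sqrt{\chi T}}\Big\}\ge\frac7{768\sqrt6}\,\Phi(L,\sigma)\ge\frac{\Phi(L,\sigma)}{300}.\qquad\square$$

**Remark 1 (A noiseless first iteration).** If $e^j_1=0$, add $\frac L4\psi(z-2\eta s)$ to the objective, where $\psi(u)=0$ for $u\le0$ and $\psi'(u)=\min\{1,2u/\ell\}$ for $u\ge0$. The objective is convex, with a Lipschitz gradient of norm at most $L$. We still have $f^*=0$ and $f\ge L\eta s/8$ on $\mathcal X$, and (6) holds for $k\ge2$.

The first gradient is $(-5\eta L/8,\,0,\,L/2)$. If the first step decreased $s$, the argument above would give $\mu\le\alpha L/2$. Then $s\ge s_0+5\alpha\eta L/8-\eta\mu\ge s_0$, a contradiction. So the same bound holds, and Corollary 3 also covers RSS-NB as initialized in [1].

### B. A Cone

Write $x=(s,y_1,\dots,y_J)$, where the $y_i$ are blocks of coordinates.

**Lemma 3 (Cone).** *Let $\mathcal X=\{x:\|y_i\|\le\theta_is\text{ for all }i\}$ with $0<\theta_i\le1$, and let $f_j(x)=gs$. Let $N_{k,i}$ be the average over $j$ of the norm of block $i$ of $e^j_k$. Then, for every $i$,*
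$$(1+\theta_i^2)\,\bar s_{k+1}\ge(1-\theta_i^2)\,\bar s_k+\alpha_k(\theta_iN_{k,i}-g).\tag{8}$$

**Proof of Theorem 4:** Use this cone and start at $(R,0)$. Suppose that for each $k\le T$ some block $i(k)$ satisfies $\theta_{i(k)}\mathbb EN_{k,i(k)}\ge g$, and that $\sum_{k\le T}\theta_{i(k)}^2\le1/4$. Then (8) gives
$$\mathbb E\bar s_{k+1}\ge(1-2\theta_{i(k)}^2)\,\mathbb E\bar s_k .$$
Hence $\mathbb E\bar s_k\ge R/2$ for $k\le T$, and the expected error is at least $gR/2$.

For (a), take one block, with $\theta_1=1/(2\sqrt T)$ and $g=\theta_1\sigma$.

For (b), split the last $D-1$ coordinates into $J$ blocks, each of size at least $\lfloor(D-1)/J\rfloor\ge D/(2J)$. Comparing the Euclidean norm with the $\ell^1$ norm gives $\mathbb EN_{k,i}\ge\sigma_k/\sqrt{2J}$. Put
$$\theta_i=2^{-i},\qquad g=\frac1{8\sqrt{J\Pi}},\qquad\vartheta_k=\frac{g\sqrt{2J}}{\sigma_k},$$
so that $\sum_{k\le T}\vartheta_k^2=1/32$. Let $i(k)$ be the largest $i\le J$ with $\theta_i\ge\vartheta_k$. Then $\theta_{i(k)}^2\le4\vartheta_k^2+4^{-J}$, and these numbers sum to at most $1/8+1/8$. $\square$

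### C. The Optimal Trade-off

**Lemma 4 (Admissible Noise).** *On a non-degenerate network there is $c\in(0,1]$ such that, along any given line through the origin, the algorithm admits time-invariant noise with $\|e^j\|\ge c\Delta$ for all $j$.*

**Proof of Corollary 3:** (a) The error never exceeds $LR$. For $\Delta\ge L$ and $\kappa\ge12$,
$$M\le\min\{(\omega^2+10\tau)\Delta^2,\ 6\tau\kappa L\Delta\},\tag{9}$$
so Theorem 1 gives the upper bound. For the lower bound, take the noise of Lemma 4 along the second coordinate. Theorem 2, with gradient bound $cL$ and $\sigma=c\Delta$, gives error at least $c\,\Phi(L,\Delta)/300$.

(b) With $\alpha_k=1/\sqrt k$, the ratio $a_{k-1-m}/a_k$ tends to 1 for each $m$, and it is $O(\sqrt{m+2})$ uniformly in $k$. Dominated convergence gives $\delta_k/\alpha_k\to\tau(\Delta+L)$. Now sum (3), and separately (5). Use $f(x^j_k)\le f(\bar x_k)+L\delta_k$, together with $\sum_{k\le T}\alpha_k^2\sim\log T$ and $\sum_{k\le T}\alpha_k\sim2\sqrt T$. The limit superior is at most $M/4$, and (9) gives the upper bound.

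For the lower bound, use the same noise and put
$$\sigma=c\Delta,\quad\theta=8/\kappa,\quad g=\min\{L,\theta\sigma/2\},\quad\mathcal X=\{\|y\|\le\theta s,\ s\le R/2\},\quad f_j=gs.$$
This set has diameter at most $R$. It contains the ball with center $(R/4,0)$ and radius $R/\kappa$.

By Theorem 5(a) the states tend to the origin, and hence so do the points being projected. The constraint $s\le R/2$ is therefore eventually irrelevant, and (8) applies:
$$(1+\theta^2)\bar s_{k+1}\ge(1-\theta^2)\bar s_k+\alpha_k\theta\sigma/2 .$$
Since $\alpha_k$ is non-increasing, unrolling this recursion gives $\liminf_k\bar s_k/\alpha_k\ge\sigma/(4\theta)$. Averaging over time and agents, we obtain
$$\liminf_{T\to\infty}\frac{\sqrt T}{\log T}\cdot\frac1n\sum_j\big(f(\hat x^j_T)-f^*\big)\ge\frac{g\sigma}{8\theta}=\min\Big\{\frac{\kappa L\sigma}{64},\frac{\sigma^2}{16}\Big\}.$$
Some agent has limit superior at least this large. $\square$

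## VII. Failure of Convergence

We construct a set with one pair of faces for each dyadic noise level. Each pair is slightly tilted along a segment of optima, so noise at that level transports the states along the segment.

**Proof of Theorem 5(c):**

*Network.* Take the complete graph on four agents, with $B=(I+\mathbf 1\mathbf 1^T)/5$. The vector $\xi=(1,1,-1,-1)$ satisfies $B\xi=\xi/5$. Both algorithms can produce $e^j_k=\xi_je_k$ for any vector $e_k$ with $\|e_k\|\le\Delta_k/10$:

- For RSS-NB, let $\zeta^{i,j}_k=\frac54\xi_je_k$ if $\xi_i\ne\xi_j$, and let it be zero otherwise.
- For RSS-LB and $i\ne j$, let $d^{i,j}_k=\frac54\xi_je_k$ if $\xi_i\ne\xi_j$, and $d^{i,j}_k=\frac52\xi_je_k$ otherwise.

*Directions.* Let $p=q/(q-1)$, so that $D-3\ge2p$. Since $(S_m)\notin\ell^q$, the converse of Hölder's inequality gives a positive sequence $(\eta_m)\in\ell^p$ with $\sum_m\eta_mS_m=\infty$.

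Fix a unit vector $u'\in\mathbb R^{D-2}$ and $\eta\in(0,1]$. The unit vectors $u$ with $|\langle u,u'\rangle|>1-\eta$ have normalized measure at most $C_D\eta^{(D-3)/2}\le C_D\eta^p$. Rescale the sequence so that $\eta_m\le1$ and $C_D\sum_m\eta_m^p<1$. Choosing greedily, in order of non-increasing $\eta_m$, we obtain unit vectors $u_m$ with
$$|\langle u_l,u_m\rangle|\le1-\max\{\eta_l,\eta_m\}\qquad(l\ne m).\tag{10}$$

*Schedule.* Put $b_m=2^{-m}/20$ and $\gamma_m=\eta_mb_m/4$. Call $k\in I_m$ *active* if $\alpha_k\le b_m/4$ and $k$ is not among the first $m$ elements of $I_m$. All other iterations are *idle*. The active iterations form a final segment of the finite interval $I_m$. Let $A_m$ be the sum of their step sizes.

For $k\in I_m$ we have $b_m\ge h_k/40$. Also, $\alpha_k>b_m/4$ implies $b_m\alpha_k<4\alpha_k^2$. Hence
$$b_mA_m\ge\frac{S_m}{40}-m\alpha_1b_m-4\sum_{k\in I_m}\alpha_k^2 .$$
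The subtracted terms are summable over $m$, and so is $\gamma_m$. Therefore $\sum_m\gamma_m(A_m-1)_+=\infty$.

Split the indices $m$ into consecutive finite groups, on each of which this sum is at least 1. Let $\varphi_m(s)=s$ in odd-numbered groups and $\varphi_m(s)=1-s$ in even-numbered groups.

*Problem.* Write $x=(s,y,z)$, let $f_j(x)=z$, and define
$$\mathcal X=\big\{0\le s\le1,\ \|y\|\le1,\ 0\le z\le1,\ \ z\ge|\langle u_m,y\rangle|-\gamma_m\varphi_m(s)\ \text{for all }m\big\}.$$
This set is compact, convex and symmetric under $y\mapsto-y$. All agents start at the origin. By symmetry, the states always have the form $(s_k,\xi_jy_k,z_k)$, where
$$(s_{k+1},y_{k+1},z_{k+1})=\mathcal P_{\mathcal X}\big(s_k,\ y_k/5+\alpha_ke_k,\ z_k-\alpha_k\big).$$
Set $e_k=0$ in idle iterations. For active $k\in I_m$, set $\alpha_ke_k=b_mu_m-y_k/5$.

*Idle iterations.* The point $(s_k,0,z_k-\alpha_k)$ projects to $(s_k,0,(z_k-\alpha_k)_+)$. Since projection is non-expansive,
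$$|s_{k+1}-s_k|\le\|y_k\|/5,\qquad\|y_{k+1}\|\le\|y_k\|/5.\tag{11}$$

*Active iterations.* First project $(s_k,b_mu_m,z_k-\alpha_k)$ onto the larger set $\{0\le s\le1,\ z\ge\langle u_m,y\rangle-\gamma_m\varphi_m(s)\}$. With a multiplier $\mu_k\ge0$, the result is
$$s=\mathcal P_{[0,1]}(s_k+\mu_k\gamma_m\varphi_m'),\qquad y=(b_m-\mu_k)u_m,\qquad z=z_k-\alpha_k+\mu_k.\tag{12}$$
If $\mu_k>0$, the constraint is tight, so $z\le b_m-\mu_k$. This gives $\mu_k\le(b_m+\alpha_k)/2\le5b_m/8$.

In all cases, then, $t=b_m-\mu_k$ lies in $[b_m/4,b_m]$, and $z\le1$. By (10), for every $l\ne m$,
$$z\ge t-\gamma_m\ge(1-\eta_m)t\ge|\langle u_l,y\rangle| .$$
So the point (12) lies in $\mathcal X$, and it is the projection onto $\mathcal X$.

*Admissibility.* After an active iteration in $I_m$ we have $\|y\|\le b_m$. With (11), this shows that $\|y_k\|\le b_1$ always. The first $m$ iterations of $I_m$ are idle and reduce this bound to $5^{-m}b_1\le b_m$. Hence $\|y_k\|\le b_m$ at every active $k\in I_m$, and $\|\alpha_ke_k\|\le2b_m\le h_k/10$, as required.

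*Oscillation.* Summing the last equation of (12) over the active iterations of $I_m$ gives $\sum_k\mu_k\ge(A_m-1)_+$. These iterations therefore move $s$ by at least $\gamma_m(A_m-1)_+$ in the direction $\varphi_m'$, unless $s$ reaches the corresponding end of $[0,1]$. By (11), all idle iterations together move $s$ by at most $\sum_mb_m/4=1/80$.

Thus $s_k\ge79/80$ at some time in each odd group, and $s_k\le1/80$ at some time in each even group. The states do not converge. $\square$

## VIII. Conclusion

The worst-case cost of balanced noise in RSS is set by the aspect ratio of the feasible set. Up to network constants, the quadratic factor in [1] is tight for $L\le\Delta\le\kappa L$, and it should be replaced by $\kappa L\Delta$ for larger noise. Exact convergence survives noise almost as large as the reciprocal of the accumulated step size.

We have not matched the network constants in Corollary 3. Theorem 5 leaves open the sequences $(S_m)$ that lie in every $\ell^q$ with $q>1$ but not in $\ell^1$. Our results concern accuracy, and we make no new privacy claim.

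## Appendix

### A. Proof of Lemma 1 (Disagreement)

Let $u^j_k=x^j_{k+1}-\sum_iB_k[j,i]x^i_k$ for $k\ge1$, and let $u^j_0=x^j_1-\bar x_1$. The weighted average lies in $\mathcal X$ and projection is non-expansive, so $\|u^j_k\|\le a_k$. Unrolling the recursion gives
$$x^j_k-\bar x_k=\sum_{l=0}^{k-1}\sum_i\Big((B_{k-1}\cdots B_{l+1})[j,i]-\frac1n\Big)u^i_l .$$
The norm of the right side is at most $\sum_m\beta_ma_{k-1-m}=\delta_k-a_k$. Finally, $v^j_k$ is within $a_k$ of a convex combination of the $x^i_k$. $\square$

### B. Proof of Lemma 2 (Iterates)

We omit the index $k$ where possible and translate so that $x^*=0$. We first show that
$$\sum_j\|v^j\|^2\le\sum_j\|x^j\|^2+n\alpha^2\omega^2\Delta_k^2.\tag{13}$$

For RSS-LB, Jensen's inequality gives
$$\sum_j\|v^j\|^2\le\sum_{i,j}B[j,i]\,\|x^i+\alpha d^{i,j}\|^2.$$
The cross terms vanish by local balance, which proves (13).

For RSS-NB, let $w^j=x^j+\alpha d^j$ and $Q=B^TB$. The matrix $Q$ is symmetric and doubly stochastic, so
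$$\sum_j\|v^j\|^2=\sum_j\|w^j\|^2-\sum_{i<l}Q[i,l]\,\|w^i-w^l\|^2 .$$
Moreover, $\|w^j\|^2\le\|x^j\|^2+2\alpha\langle d^j,w^j\rangle$, and
$$\sum_j\langle d^j,w^j\rangle=\sum_{\text{edges }\{i,l\}}\langle\zeta^{i,l}-\zeta^{l,i},\,w^l-w^i\rangle\le\frac{\Delta_k}n\sum_{\text{edges }\{i,l\}}\|w^l-w^i\| .$$
On each edge, $2\alpha(\Delta_k/n)t-Q[i,l]t^2\le\alpha^2\Delta_k^2/(n^2Q[i,l])$ for all $t$. Summing over edges proves (13).

Let $g^j=\nabla f_j(v^j)$. Non-expansiveness and convexity give
$$\|x^j_{k+1}\|^2\le\|v^j\|^2-2\alpha\big(f_j(v^j)-f_j(x^*)\big)+\alpha^2L^2 .$$
By Lemma 1, $f_j(v^j)\ge f_j(\bar x_k)-L\delta_k$. Averaging over $j$ and using (13) proves (3).

For (4), let $p^j=v^j-\alpha g^j-x^j_{k+1}$. Then $\langle p^j,x-x^j_{k+1}\rangle\le0$ for all $x\in\mathcal X$. Since $\tilde x$ is $\delta_k$-deep and $\delta_{k+1}\le\delta_k$, we may take $x=\tilde x+x^j_{k+1}-\bar x_{k+1}$. This gives $\langle p^j,\tilde x-\bar x_{k+1}\rangle\le0$ for every $j$.

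The noise is balanced, so $\bar x_{k+1}+\bar p=\bar x_k-\alpha\bar g$. Therefore
$$\|\bar x_{k+1}-\tilde x\|^2\le\|\bar x_k-\alpha\bar g-\tilde x\|^2\le\|\bar x_k-\tilde x\|^2-2\alpha\langle\bar g,\bar x_k-\tilde x\rangle+\alpha^2L^2 .$$
Finally,
$$\langle g^j,\bar x_k-\tilde x\rangle\ge f_j(v^j)-f_j(\tilde x)-L\delta_k\ge f_j(\bar x_k)-f_j(\tilde x)-2L\delta_k,$$
and averaging over $j$ proves (4). $\square$

### C. Proof of Lemma 3 (Cone)

Let $t$ be the first coordinate of the projection of $(s',y_1',\dots,y_J')$. It minimizes
$$(t-s')^2+\sum_i(\|y_i'\|-\theta_it)_+^2$$
over $t\ge0$. The derivative at the minimizer is non-negative. Keeping only the $i$-th term of the sum gives $(1+\theta_i^2)t\ge s'+\theta_i\|y_i'\|$.

For agent $j$, put $\tilde s^j=\sum_lB_k[j,l]s^l_k$. Then $s'=\tilde s^j+\alpha_k(e^j_k[1]-g)$. The weighted average of the states lies in the cone, so $\|y'_i\|$ is at least $\alpha_k$ times the norm of block $i$ of $e^j_k$, minus $\theta_i\tilde s^j$. Averaging over $j$ gives (8), because the $\tilde s^j$ average to $\bar s_k$ and the noise sums to zero. $\square$

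### D. Proof of Lemma 4 (Admissible Noise)

It suffices to find noise with values in $\mathbb R^n$ that meets the algorithm's linear conditions and has $e^j\ne0$ for all $j$. A generic linear functional turns it into scalar noise with the same properties. We then rescale it to meet the norm bounds and place it on the given line. Let $\varepsilon_1,\dots,\varepsilon_n$ be the standard basis of $\mathbb R^n$.

For RSS-LB, define, for neighbors $j\ne i$,
$$d^{i,j}=\varepsilon_j-\frac{\sum_{l\ne i}B[l,i]\,\varepsilon_l}{1-B[i,i]} .$$
This noise is locally balanced, and
$$\langle e^j,\varepsilon_j\rangle=\sum_{i\ne j}B[j,i]\Big(1-\frac{B[j,i]}{1-B[i,i]}\Big)>0,$$
because every agent has at least two neighbors.

For RSS-NB, let $d^i=\sum_j(B[j,i]-1/n)\,\varepsilon_j$. These vectors sum to zero, so they arise from edge vectors $\zeta^{i,j}$ supported on a spanning tree. Finally,
$$\langle e^j,\varepsilon_j\rangle=\sum_i\big(B[j,i]-1/n\big)^2>0,$$
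because no row of $B$ is uniform. $\square$
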